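# GENERIC OPTIMALITY CONDITIONS FOR DISCONTINUOUS MPECS WITHOUT LOCAL STAR-SHAPEDNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mathematical programs with equilibrium constraints and lower semicontinuous data under perturbations of the right-hand sides. Suppose that the equality and complementarity functions are semialgebraic (jumps are allowed) or sufficiently smooth. Then, for almost every right-hand side, every local minimizer is strongly stationary in terms of compact directional upper semi-regular convexificators, on each convex cone of continuity directions with nonempty interior. No constraint qualification or star-shapedness is assumed, and one multiplier serves all convexificators. For cones with empty interior this fails. For real analytic constraints, we determine when alternative stationarity on all polyhedral cones of continuity directions holds, for every lower semicontinuous objective, outside a meager null set of right-hand sides. This happens exactly when, on each branch, the tangent lines of each regular level set of the equality constraints meet at most a one-parameter family of level sets.

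**Mathematics Subject Classification.** 90C33, 90C31, 90C46, 49J52, 26B05.

*Keywords.* Directional convexificators, equilibrium constraints, generic optimality conditions, local star-shapedness, Nikodym sets.

## 1. Introduction

Our subject is the family of mathematical programs with equilibrium constraints

$$MPEC(\theta):\ \begin{cases}\text{Minimize } f(x)\\ \text{s.t. }\begin{cases} g(x)\le u,\quad h(x)=c,\\ G(x)\ge a,\quad H(x)\ge b,\quad (G(x)-a)^\top(H(x)-b)=0,\end{cases}\end{cases}$$

where $f:\mathbb R^n\to\mathbb R$ and the components of $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^p$ and $G,H:\mathbb R^n\to\mathbb R^l$ are lower semicontinuous (lsc). The parameter is $\theta=(u,c,a,b)\in\mathbb R^N$, with $N=m+p+2l$.

For a fixed $\theta$, Flegel and Kanzow [8] obtained alternative stationarity for smooth data, and Ardali *et al.* [1] treated locally Lipschitz data with convexificators. Gadhi and Ohda [9] reached discontinuous data through the directional convexificators of Dempe and Pilecka [5]. Their necessary condition assumes an Abadie-type condition, the closedness of a cone, and local star-shapedness of the feasible set.

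The last assumption is the most restrictive, since a smooth manifold that is locally star-shaped at a point is flat near that point. It responds to a real difficulty. Convexificators describe a function along rays, and for a discontinuous function this says nothing about its values on a curved feasible set.

In smooth optimization, regularity assumptions are justified by showing that they hold for almost all perturbations. Spingarn and Rockafellar [21] did this for nonlinear programs, and Scholtes and Stöhr [20] for MPECs. Clarke [4] used monotonicity of the value function to treat Lipschitz inequality constraints. Drusvyatskiy *et al.* [7] treated semialgebraic problems with limiting subdifferentials. These results do not cover derivatives of arbitrary lsc functions along rays. Moreover, perturbing $\theta$ does not make a curved feasible set star-shaped.

We therefore ask whether the *conclusion* of [9] holds for typical $\theta$, although its hypotheses do not. The answer depends on the cone $\mathcal D$ of continuity directions.

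- **Cones with interior.** Let $h,G,H$ be semialgebraic or sufficiently smooth. For almost every $\theta$, each local minimizer is strongly stationary for all compact directional upper semi-regular convexificators (Theorem 3.3 and Corollary 3.4). The functions $f$ and $g$ are only lsc. If $\mathcal D$ is not convex, a limiting normal cone is used.
- **Arbitrary cones.** Let the constraints be real analytic. In [9], star-shapedness serves only to exclude first-order descent along tangent rays. We prove that such descent is excluded for every lsc objective, outside a meager null set of parameters, if and only if an integer attached to each branch, its *tangential rank*, is at most one (Theorem 4.3). Star-shapedness of the level sets forces rank zero. For quadratic branches of rank $p+l\ge2$, failure also occurs on a set of positive measure (Proposition 4.5).

To our knowledge both results are new. The main new tool is Proposition 4.4, a theorem of Denjoy–Young–Saks type along analytic fields of curves that need not form a foliation. The classical one-dimensional theorem was applied to a value function by Rifford [17], in sub-Riemannian geometry.

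Section 2 collects the tools, Sections 3 and 4 prove the two results, and Section 5 concludes.

## 2. Preliminaries

We write $\mathbb B(x,r)$ for an open ball, $|E|$ for Lebesgue measure, $S^-$ for the negative polar cone, and $\sigma_C(d)=\sup_{\xi\in C}\langle\xi,d\rangle$. A ball is *rational* if its center and radius are. For $\varphi$ finite at $x$, the lower and upper Dini derivatives are $\varphi^-(x,d)$ and $\varphi^+(x,d)$, and their common value, if any, is $\varphi'(x,d)$. We also use

$$\varphi^\uparrow(x,d)=\limsup_{t\downarrow0,\ d'\to d}\frac{\varphi(x+td')-\varphi(x)}{t}.$$

**Definition 2.1.** [5] A vector $d$ is a *continuity direction* of $\varphi$ at $x$ if $\varphi(x+td)\to\varphi(x)$ as $t\downarrow0$. Let $\mathcal D$ be a cone of such directions. A nonempty closed set $C$ is a *directional upper convexificator* if $\varphi^-(x,\cdot)\le\sigma_C$ on $\mathcal D$. It is *semi-regular* if $\varphi^+(x,\cdot)\le\sigma_C$ on $\mathcal D$. We denote such a set by $\partial_{\mathcal D}\varphi(x)$.

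In [5, 9], $\mathcal D$ is the cone of all continuity directions. We also allow its subcones. For convex $\mathcal D$, the normal cone at the origin is $N_{\mathcal D}(0)=\mathcal D^-$.

**Definition 2.2.** A map $\Phi$ is *linearly open around* $x$ if there are $\kappa,\varepsilon>0$ such that $\Phi(\mathbb B(z,r))\supseteq\mathbb B(\Phi(z),\kappa r)$ whenever $\|z-x\|$, $\|\Phi(z)-\Phi(x)\|$ and $r$ are less than $\varepsilon$. Continuity of $\Phi$ is not required.

The first lemma is a standard category argument.

**Lemma 2.3.** *Let $\varphi$ be lsc, $U\subseteq\mathbb R^n$ open and $\sigma:U\to\mathbb R$ continuous. If $\varphi^+(x,\cdot)\le\sigma$ on $U$, then $\varphi^\uparrow(x,\cdot)\le\sigma$ on a residual subset of $U$.*

*Proof.* For fixed $k$, the sets

$$U_{kj}=\{d\in U:\ \varphi(x+td)\le\varphi(x)+t(\sigma(d)+1/k)\ \text{ for }0<t\le1/j\},\qquad j\in\mathbb N,$$

are closed in $U$ and cover it. By Baire's theorem, $\bigcup_j \operatorname{int}U_{kj}$ is dense in $U$. The conclusion holds on $\bigcap_k\bigcup_j\operatorname{int}U_{kj}$. □

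The second lemma is a form of the classical theorem on extreme differentials ([19], Chap. IX). We derive it from the fact that a coordinatewise monotone real function on $\mathbb R^s$ is measurable and Fréchet differentiable almost everywhere [2].

**Lemma 2.4.** *Let $v:\mathbb R^s\to[-\infty,+\infty]$ be arbitrary. At almost every $\eta$ where $v$ is finite, either $v^\uparrow(\eta,\gamma)=+\infty$ for all $\gamma\ne0$, or $v^\uparrow(\eta,\cdot)$ is linear.*

*Proof.* Let $j$ enumerate the following data: a vector $\pi\in\mathbb Q^s$, an open convex cone $K$ generated by a rational ball whose closure misses $0$, a rational open ball $U$, and an integer $M$. Put $\tilde v=v-\langle\pi,\cdot\rangle$ and

$$E_j=\{\eta\in U:\ |\tilde v(\eta)|<M,\ \ \tilde v\le\tilde v(\eta)\text{ on }U\cap(\eta+K)\},$$

$$v_j(z)=\langle\pi,z\rangle+\min\big\{M,\ \inf\{\tilde v(\eta):\eta\in E_j,\ z-\eta\in K\cup\{0\}\}\big\}.$$

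Then $v_j=v$ on $E_j$. The function $v_j-\langle\pi,\cdot\rangle$ is bounded and nonincreasing along $K$, hence coordinatewise monotone in a suitable basis. Discard the null set where some $v_j$ is not differentiable, or where two of these functions have equal values and different gradients.

Let $\eta\in E_j$ be a remaining point. By continuity of $v_j$ at $\eta$, the truncation at $M$ is inactive near $\eta$, so $v\le v_j$ near $\eta$. Hence $v^\uparrow(\eta,\cdot)\le\langle\xi,\cdot\rangle$, where $\xi=\nabla v_j(\eta)$ is the same for all $j$ with $\eta\in E_j$.

Now let $\eta$ be any remaining point with $v^\uparrow(\eta,\gamma)<\alpha<\infty$ for some $\gamma\neq0$. Choose a rational $\pi$ with $v^\uparrow(\eta,\gamma)<\langle\pi,\gamma\rangle<\alpha$. Then $\eta\in E_j$ for some $j$ having this $\pi$ and with $\gamma\in K$. Monotonicity gives $\langle\xi,\gamma\rangle\le\langle\pi,\gamma\rangle<\alpha$. Thus $v^\uparrow(\eta,\gamma)=\langle\xi,\gamma\rangle$ for all $\gamma\ne0$. The case $\gamma=0$ follows from $v^\uparrow(\eta,0)\ge0$. □

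We also need two consequences of tame geometry.

**Lemma 2.5.** *Let $\Phi:\mathbb R^n\to\mathbb R^q$ be semialgebraic. For almost every $y$, $\Phi$ is linearly open around every point of $\Phi^{-1}(y)$.*

*Proof.* Let $S$ be the graph of $\Phi$. By Theorem 1 of [11], for almost every $y$ the set-valued map with graph $\operatorname{cl}S$ is linearly open around every $(x,y)\in\operatorname{cl}S$. By Hardt's theorem [10], the pair $(\operatorname{cl}S,S)$ is locally trivial over an open set of values of full measure. Over this set, each fiber of $S$ is dense in the corresponding fiber of $\operatorname{cl}S$. Linear openness therefore passes to $\Phi$. □

**Lemma 2.6.** *Let $\Sigma\subset\mathbb R^q\times\mathbb R^q$ be bounded and subanalytic, with $\dim\Sigma\le q+1$. Outside a closed null set, $\mathbb R^q$ is covered by countably many balls $U$ with the following property. There are $\delta>0$, an integer $k\ge1$ and finitely many analytic maps $\phi_i:U\times(-\delta,\delta)\to\mathbb R^q$ such that, for $y\in U$,*

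- *$\|\phi_i(y,\tau)-y\|=\tau^k$ for $0\le\tau<\delta$;*
- *$\{y':(y,y')\in\Sigma,\ 0<\|y'-y\|<\delta^k\}$ is the disjoint union of the arcs $\phi_i(y,(0,\delta))$.*

*Proof.* Take an analytic cell decomposition [6] compatible with $\{s=0\}$ and with

$$\Sigma'=\{(y,s,y'):(y,y')\in\Sigma,\ s=\|y'-y\|\}.$$

Over an open cell of $\mathbb R^q$, the cell just above $s=0$ is open in $\mathbb R^{q+1}$. Since $\dim\Sigma'\le q+1$, the part of $\Sigma'$ over it consists of finitely many disjoint graphs of bounded analytic subanalytic maps $\psi_i(y,s)$. By Puiseux's theorem with parameters [16], for some $k$ the maps $\psi_i(y,\tau^k)$ extend analytically across $\tau=0$, locally at every $y$ outside a closed subanalytic set of dimension less than $q$. □

## 3. Necessary optimality conditions

Write $F=(F_1,\dots,F_N)=(g,h,G,H)$, and let $\Omega(\theta)$ be the feasible set. At $\bar x\in\Omega(\theta)$, a component $F_k$ is *active* if $F_k(\bar x)=\theta_k$. Let $I$ be the set of indices of the active $g_i$, and let $\Phi$ be the map formed by the active components of $(h,G,H)$. The degenerate set is

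$$B=\{i:\ G_i(\bar x)=a_i,\ H_i(\bar x)=b_i\}.$$

**Assumption 3.1.** *$\mathcal D$ is a cone of continuity directions of $f$ and all $F_k$ at $\bar x$. The functions $f$ and $g_i$, $i\in I$, have compact directional upper semi-regular convexificators. For each component $\varphi$ of $\Phi$, both $\varphi$ and $-\varphi$ have compact directional upper convexificators, and $\varphi'(\bar x,d)$ exists for $d\in\operatorname{int}\mathcal D$.*

These derivatives are then finite. They exist automatically when $\varphi$ is smooth or semialgebraic.

**Definition 3.2.** Let $\lambda\in\mathbb R^N$ vanish on the inactive components and be nonnegative on those of $g$. We call $\lambda$ *strong* if, for each $i\in B$, its entries for $G_i$ and $H_i$ are both nonpositive. We call it *alternative* if at least one of the two is nonpositive. The stationarity condition is

$$0\in\operatorname{conv}\partial_{\mathcal D}f(\bar x)+\sum_{\lambda_k>0}\lambda_k\operatorname{conv}\partial_{\mathcal D}F_k(\bar x)+\sum_{\lambda_k<0}|\lambda_k|\operatorname{conv}\partial_{\mathcal D}(-F_k)(\bar x)+\mathcal N,\tag{1}$$

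where $\mathcal N$ is a cone to be specified.

With $\mathcal N=N_{\mathcal D}(0)$ and an alternative $\lambda$, condition (1) implies the stationarity of Definition 3.6 in [9].

**Theorem 3.3.** *Let all data be lsc. For almost every $\theta$, the following holds at every local minimizer $\bar x$ of $MPEC(\theta)$ around which $\Phi$ is linearly open. There is a strong $\lambda$ such that (1) holds for every cone $\mathcal D$ with nonempty interior and all convexificators satisfying Assumption 3.1. Here $\mathcal N$ is the limiting normal cone to $\operatorname{cl}\operatorname{int}\mathcal D$ at $0$, which equals $N_{\mathcal D}(0)$ when $\mathcal D$ is convex.*

*Proof.*

**The exceptional set.** Given $\theta$ and $\bar x$, choose a closed rational ball $V_0$ with $\bar x$ in its interior such that $\bar x$ minimizes $f$ on $\Omega(\theta)\cap V_0$. By lower semicontinuity, we may assume that the inactive $G_i$ and $H_i$ exceed their right-hand sides on $V_0$. For $i\notin I$, choose a rational $r_i\in(g_i(\bar x),u_i)$. Put

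$$V=\{z\in V_0:\ g_i(z)\le r_i,\ i\notin I\},\qquad v(\eta)=\inf\{f(z):\ z\in V,\ g_I(z)\le\eta_I,\ \Phi(z)=\eta_\Phi\}.$$

Let $\bar\eta$ consist of the active coordinates of $\theta$. Then $v(\bar\eta)=f(\bar x)$. Only countably many functions $v$ arise in this way. After removing one null set of parameters, we may therefore assume that the alternative of Lemma 2.4 holds at $\bar\eta$.

**The multiplier.** If $v^\uparrow(\bar\eta,\cdot)$ is linear, write it as $-\langle\lambda,\cdot\rangle$. Otherwise put $\lambda=0$. In both cases,

$$v^\uparrow(\bar\eta,\gamma)+\langle\lambda,\gamma\rangle\ge0\quad\text{for all }\gamma.\tag{2}$$

For $t>0$ and $i\in I$ we have $v(\bar\eta-te_i)\ge v(\bar\eta)$, so $\lambda_i\ge0$. Let $k$ be the coordinate of $G_i$ or $H_i$, with $i\in B$. Every point admissible for $v(\bar\eta+te_k)$ lies in $\Omega(\theta)$, because the other member of the pair stays at its bound. Hence $v(\bar\eta+te_k)\ge v(\bar\eta)$ and $\lambda_k\le0$. Extended by zeros, $\lambda$ is strong. It does not depend on $\mathcal D$ or on the convexificators.

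**The inclusion.** Fix $\mathcal D$ and the convexificators. Let $\sigma_0$ and $\sigma_i$ be the support functions of those of $f$ and $g_i$, $i\in I$. Apply Lemma 2.3 on $\operatorname{int}\mathcal D$ to these functions. For $i\notin I$, apply it with $\sigma=0$ to $\max\{g_i,r_i'\}$, where $g_i(\bar x)<r_i'<r_i$. Let $d$ belong to all the resulting residual sets.

Take $\alpha>\sigma_0(d)$ and $\beta_i>\sigma_i(d)$. There is $\varepsilon>0$ such that, for small $t>0$, every $z\in\mathbb B(\bar x+td,\varepsilon t)$ satisfies

$$z\in V,\qquad f(z)\le f(\bar x)+t\alpha,\qquad g_i(z)\le u_i+t(\beta_i-\varepsilon)\quad(i\in I).$$

By linear openness, for small $t$ the image of this ball under $\Phi$ contains

$$\mathbb B\big(\Phi(\bar x)+t\Phi'(\bar x,d),\ \kappa\varepsilon t/2\big).$$

Therefore $v^\uparrow(\bar\eta,\gamma)\le\alpha$ for $\gamma=(\beta,\Phi'(\bar x,d))$. Using (2) and letting $\alpha$ and $\beta$ decrease, we obtain

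$$\sigma_0(d)+\sum_{i\in I}\lambda_i\sigma_i(d)+\langle\lambda_\Phi,\Phi'(\bar x,d)\rangle\ge0.$$

Let $C$ be the compact convex set on the right of (1), without $\mathcal N$. The last inequality gives $\sigma_C(d)\ge0$. By continuity, $\sigma_C\ge0$ on $\operatorname{cl}\operatorname{int}\mathcal D$. Thus $0$ minimizes the finite convex function $\sigma_C$ on this closed cone. Since $\partial\sigma_C(0)=C$, Fermat's rule ([18], Thm. 8.15) yields $0\in C+\mathcal N$. □

**Corollary 3.4.** *Let all data be lsc. Suppose that $(h,G,H)$ is semialgebraic, or is of class $C^s$ with $s=\max\{1,n-p-l+1\}$. Then, for almost every $\theta$, the conclusion of Theorem 3.3 holds at every local minimizer of $MPEC(\theta)$.*

*Proof.* There are finitely many possible maps $\Phi$, each with at least $p+l$ components. For almost every value, each is linearly open around all points of the corresponding level set. This follows from Lemma 2.5 in the first case, and from the theorems of Sard and Lyusternik–Graves in the second. □

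**Example 3.5.** Exceptional parameters do occur. Let the only constraint be $x_2-x_1^2=c$. Put $f=0$ on the open set $\{x_1<0,\ x_1^2/2<x_2<2x_1^2\}$, and $f=x_1$ elsewhere. This function is lsc and has Gâteaux gradient $(1,0)$ at the origin. For $c=0$, the origin is a minimizer without a multiplier.

**Remark 3.6.** For nonconvex $\mathcal D$, the cone $\mathcal N$ cannot be replaced by $\mathcal D^-$. Let $f=|x_1|-x_2$ on $\mathcal D=\{|x_1|\ge|x_2|\}$, and $f=1+2|x_2|$ elsewhere. The origin is a minimizer, $\{(1,-1),(-1,-1)\}$ is a directional upper semi-regular convexificator there, and $\mathcal D^-=\{0\}$. Adding constraints on further variables does not remove the failure.

## 4. A necessary and sufficient condition for arbitrary cones

In this section $g,h,G,H$ are real analytic on $\mathbb R^n$, and $q=p+l$. For $P\subseteq\{1,\dots,l\}$ with complement $P^c$, put

$$\Psi_P=(h,G_P,H_{P^c}),\qquad\chi_P=(g,-G_{P^c},-H_P).$$

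After permuting coordinates and changing signs, we write $\theta=(y,w)\in\mathbb R^q\times\mathbb R^{m+l}$. The feasible set is the union of the branches

$$\Omega_P(\theta)=\{x:\ \Psi_P(x)=y,\ \chi_P(x)\le w\}.$$

For $\bar x\in\Omega_P(\theta)$, let $L_P$ be the cone of all $d$ such that $D\Psi_P(\bar x)d=0$ and $\langle\nabla\chi(\bar x),d\rangle\le0$ for each active component $\chi$ of $\chi_P$. The union $L(\theta,\bar x)$ of these cones contains the contingent cone to $\Omega(\theta)$ at $\bar x$.

**Definition 4.1.** For an analytic map $\Psi:\mathbb R^n\to\mathbb R^q$, let

$$X=\{(x,d):\ D\Psi(x)\text{ is surjective},\ D\Psi(x)d=0\}.$$

The *tangential rank* $\operatorname{trk}\Psi$ is the largest rank of $(x,d)\mapsto\Psi(x+d)$ on the manifolds $\{(x,d)\in X:\Psi(x)=y\}$, $y\in\mathbb R^q$. It is $0$ if $X$ is empty.

If $X\neq\emptyset$, the largest rank of $(x,d)\mapsto(\Psi(x),\Psi(x+d))$ on $X$ is therefore $q+\operatorname{trk}\Psi$.

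**Example 4.2.**

- If the level sets are locally star-shaped at all regular points, they are flat there, and the rank is $0$.
- If at most one component of $\Psi$ is not affine, the rank is at most $1$.
- The level sets of $\Psi(\zeta,z)=\zeta e^{-iz}$ on $\mathbb C\times\mathbb R$ are helices and their axis. For $d=t(i\zeta,1)$ we have $\Psi(x+d)=(1+it)e^{-it}\Psi(x)$, so the rank is $1$.
- The level sets of $\Psi(x)=(x_1-x_3^2,\ x_2-x_3^3)$ are twisted cubics. For a tangent $d$ with $d_3=t$ we have $\Psi(x+d)=\Psi(x)-(t^2,\ 3x_3t^2+t^3)$, so the rank is $2$.

**Theorem 4.3.** *For real analytic $g,h,G,H$, the following are equivalent.*

*(a) $\operatorname{trk}\Psi_P\le1$ for every $P$.*

*(b) For every lsc $f$ and all $\theta$ outside a meager null set depending on $f$, each local minimizer $\bar x$ of $MPEC(\theta)$ satisfies*

$$f^+(\bar x,d)\ge0\quad\text{for all }d\in L(\theta,\bar x).\tag{3}$$

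*(c) For every lsc $f$ and all $\theta$ outside a meager set depending on $f$, each local minimizer has the following property. For every convex polyhedral cone $\mathcal D$ of continuity directions and every compact directional upper semi-regular convexificator of $f$, condition (1) holds with an alternative $\lambda$, with $\mathcal N=N_{\mathcal D}(0)$, and with the gradients as convexificators of the constraints.*

For any cone $\mathcal D$, inequality (3) makes the support function of a semi-regular $\partial_{\mathcal D}f(\bar x)$ nonnegative on the tangent directions in $\mathcal D$. This is the only step of the proof of Theorem 3.9 in [9] that uses star-shapedness.

The proof of Theorem 4.3 rests on the next proposition. The use of iterated maps and of a Jacobian minor of least vanishing order follows ideas of Nagel, Stein and Wainger [14] and Christ *et al.* [3].

**Proposition 4.4.** *Let $U\subset\mathbb R^N$ be an open ball, $k\ge1$ an integer, and*

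$$\gamma(\theta,t)=\theta+t^{2k}\omega(\theta,t),$$

*with $\omega$ analytic on $U\times(-\delta,\delta)$. Let $E\subseteq U$ be Borel and $v:E\to\mathbb R$ bounded. Suppose that*

$$v(\gamma(\theta,t))\le v(\theta)-t^k\quad\text{whenever }\theta\in E,\ 0<t<\delta,\ \gamma(\theta,t)\in E.$$

*Then $E$ is meager and null.*

*Proof.* If $\omega\equiv0$, then $E$ is empty, so assume $\omega\not\equiv0$. Write $\gamma_t=\gamma(\cdot,t)$ and

$$\Gamma_M(\theta;t)=\gamma_{t_M}\circ\dots\circ\gamma_{t_1}(\theta).$$

A *chain* is a sequence $\theta_0,\dots,\theta_M$, $M\ge0$, with $\theta_i=\gamma_{t_i}(\theta_{i-1})$ and $0<t_i<\delta$. Its *cost* is $\sum t_i^{2k}$ and its *gain* is $\sum t_i^k$. An *$E$-chain* has all its points in $E$. The gain of an $E$-chain is at most the oscillation $\operatorname{osc}v$.

Near any point of $U$, a map $\Gamma_M(\cdot;t)$ of small cost $\rho$ differs from the identity by $O(\rho)$ in the $C^1$ norm, uniformly in $M$. We use this fact throughout.

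Suppose that $E$ is not meager. Then it is residual in some ball. For a small fixed $\rho$ and small $t$, the first $M=\lfloor\rho t^{-2k}\rfloor$ iterates of $\gamma_t$ are open embeddings of a smaller concentric ball into that ball. Hence some point of $E$ has all these iterates in $E$. The gain $Mt^k$ is unbounded as $t\downarrow0$, a contradiction.

Suppose now that $|E|>0$. We construct $E$-chains of unbounded gain in four steps.

**Step 1: a dominant family of columns.** For a set $A$ of indices, let $W_A=\bigwedge_{i\in A}\partial_{t_i}\Gamma_M$. This is a power series in $t$ with coefficients analytic on $U$. Let $r\ge1$ be the largest cardinality of a set $A$ with $W_A\not\equiv0$, over all $M$. Let $\nu$ be the least degree in $t$ of a term of any such $W_A$ of cardinality $r$. Suppose that it is attained for $M=\mu$ and $A=A^*$.

The zero set of a nontrivial analytic function is null. We can therefore choose a density point $\theta^*$ of $E$ and $t^*\in(0,1)^\mu$ at which the part of $W_{A^*}$ of degree $\nu$ is nonzero. There are then $c_0>0$ and a cube $Q=\{\|t-t^*\|_\infty\le\kappa\}\subset(0,1)^\mu$ such that

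$$\|W_{A^*}(\theta;\sigma t)\|\ge c_0\sigma^\nu\qquad(t\in Q).$$

Here and below, $\theta$ is near $\theta^*$ and $\sigma>0$ is small.

Fix $M\ge\mu$ and consider $\Gamma_M(\theta;\sigma t)$, where $t\in[0,1]^M$ has a block of $\mu$ consecutive entries lying in $Q$. Let $A$ be the copy of $A^*$ in this block. The later steps have derivative close to the identity, so $\|W_A\|\ge c_0\sigma^\nu/2$. By the maximality of $r$ and Cramer's rule, for $j\notin A$,

$$\partial_j\Gamma_M=\sum_{i\in A}c_{ji}\,\partial_i\Gamma_M,\qquad c_{ji}=\pm\frac{\langle W_{(A\setminus\{i\})\cup\{j\}},W_A\rangle}{\|W_A\|^2}.$$

Each wedge here is $\sigma^\nu$ times an analytic function of $(\theta,\sigma,t)$. Consequently, the $c_{ji}$ and their $t$-derivatives of any fixed order are bounded uniformly in $\theta$ and $\sigma$. Since $\partial_j\Gamma_M$ is divisible by $t_j^{2k-1}$, we also have

$$|c_{ji}|\le C_M\,t_j^{2k-1}.\tag{4}$$

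The vector fields $Y_j=e_j-\sum_{i\in A}c_{ji}e_i$, $j\notin A$, span the kernel of the derivative of $t\mapsto\Gamma_M(\theta;\sigma t)$. Their flows leave the endpoint fixed.

**Step 2: absorbing chains of small cost.** Put $T_\sigma=\Gamma_\mu(\cdot;\sigma t^*)$. Let $R(\theta,\rho)$ be the set of endpoints of chains from $\theta$ of cost at most $\rho$. We claim that there is $\varepsilon\in(0,1)$ with the following properties.

- If $z\in R(\theta,\varepsilon\sigma^{2k})$, then $T_\sigma\theta=\Gamma_\mu(z;\sigma t)$ for some $t$ with $\|t-t^*\|_\infty\le\kappa/2$.
- If $z\in R(T_\sigma\theta,\varepsilon\sigma^{2k})$, then $z=\Gamma_\mu(\theta;\sigma t)$ for some such $t$.

Let the chain leading to $z$ have steps $\sigma s_1,\sigma s_2,\dots$, so that $\sum s_i^{2k}\le\varepsilon$. For the first assertion, take $M=\mu+1$, start at $(0,t^*)$ and follow $Y_1$ for time $s_1$. The endpoint remains $T_\sigma\theta$, and by (4) the block moves by at most $C_{\mu+1}s_1^{2k}$. Repeat with the base point $\gamma_{\sigma s_1}(\theta)$, the new block and the step $s_2$, and so on. The total displacement of the block is at most $C_{\mu+1}\varepsilon$, which we make less than $\kappa/2$.

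For the second assertion, append each step in turn to the block and reduce it to zero by following $-Y_{\mu+1}$. The same estimate applies.

**Step 3: joining two points inside $E$.** Fix an integer $L>(8\mu/\varepsilon)^2$. For $\eta>0$, call $z\in E$ *$\sigma$-good* if, for all $t\in[0,1]^{2\mu L}$ outside a set of measure at most $\eta$, the points

$$\gamma_{\sigma t_i}\circ\dots\circ\gamma_{\sigma t_1}(z)\quad\text{and}\quad\gamma_{\sigma t_i}^{-1}\circ\dots\circ\gamma_{\sigma t_1}^{-1}(z),\qquad1\le i\le2\mu L,$$

all lie in $E$. We claim that, for a suitable fixed $\eta$ and all small $\sigma$, the following holds.

> If $2\le K\le2L$, and $z\in R(\theta,\varepsilon\sigma^{2k})$ and $z'\in R(T_\sigma^K\theta,\varepsilon\sigma^{2k})$ are $\sigma$-good, then an $E$-chain leads from $z$ to $z'$.

By Step 2, $z'=\Gamma_M(z;\sigma t^0)$, where $M=K\mu$ and each of the $K$ blocks of $t^0$ is within $\kappa/2$ of $t^*$. Let $A$ and $A'$ be the copies of $A^*$ in the last and first blocks.

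Starting at $t^0$, compose the flows of the $Y_j$, $j\notin A$, for times $s_j$. This gives a map $\zeta(s)\in Q^K$, defined on a ball about $0$ in $\mathbb R^{M-r}$, with

$$\Gamma_M(z;\sigma\zeta(s))=z'.$$

The radius of this ball and the $C^2$ bounds of $\zeta$ are uniform in $z$, $\sigma$ and $t^0$. The coordinates of $\zeta(s)$ outside $A$ are $t^0_j+s_j$.

Let $\zeta'(s)$ consist of the coordinates outside $A'$. The derivative $D\zeta$ takes values in the kernel described in Step 1. Applying that description with $A'$, we get

$$\|e\|\le\|D\zeta\,e\|\le C\|D\zeta'e\|\quad\text{for all }e.$$

Together with the $C^2$ bounds, this makes $\zeta'$ uniformly bi-Lipschitz on a smaller ball of uniform radius.

The first $M-\mu$ steps are coordinates outside $A$. Since $z$ is $\sigma$-good, the corresponding points lie in $E$ except for a set of $s$ of measure at most $\eta$. The last $\mu$ steps are coordinates of $\zeta'$, and they determine the remaining points backwards from $z'$. Since $z'$ is $\sigma$-good, these points lie in $E$ except for a set of $s$ of measure at most $C'\eta$. For small $\eta$ the two exceptional sets do not cover the ball, which proves the claim.

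**Step 4: iteration over scales.** Take small concentric balls $U_0\Subset U_1$ about $\theta^*$, and put $E_0=E\cap U_0$. Define

$$\Lambda=2\mu L/\varepsilon,\qquad\sigma_j^{2k}=\sigma_0^{2k}\Lambda^{-j},\qquad\rho_j=\varepsilon\sigma_j^{2k},\qquad S_j=T_{\sigma_j}^2.$$

The cost of $S_j$ is at most $2\mu\sigma_j^{2k}$, and $2\mu(L-1)\sigma_j^{2k}+\rho_j\le\rho_{j-1}$. Hence

$$R(S_j^i\theta,\rho_j)\subseteq R(\theta,\rho_{j-1})\qquad(0\le i<L).\tag{5}$$

When a diffeomorphism $\phi$ tends to the identity in $C^1$, the measure of $\{\theta\in E\cap U_1:\phi(\theta)\notin E\}$ tends to zero. By Fubini's theorem and Markov's inequality, the measure of the set of points of $E\cap U_1$ that are not $\sigma$-good tends to zero with $\sigma$.

Given $J\ge1$, write $\theta'=\gamma(\theta,\rho_J^{1/(2k)})$. Fix $\sigma_0$ small, independently of $J$. Then, for each $1\le j\le J$, both $\theta$ and $\theta'$ are $\sigma_j$-good for all $\theta\in E_0$ outside a set of measure $|E_0|/8$. Thus, on at least half of $E_0$, this property fails for at most $J/4$ indices. By the pigeonhole principle, there are $\mathcal J\subseteq\{1,\dots,J\}$ and a measurable $E'\subseteq E_0$ with

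$$\#\mathcal J\ge3J/4,\qquad|E'|\ge2^{-J-1}|E_0|,$$

such that $\theta$ and $\theta'$ are $\sigma_j$-good for all $\theta\in E'$ and $j\in\mathcal J$.

Call a point *good* if it is $\sigma_j$-good for all $j\in\mathcal J$. Let $\Delta_j(\theta)$ be the supremum of the gains of $E$-chains whose two ends are good and lie in $R(\theta,\rho_j)$. Put $\Delta_j(\theta)=0$ if there is no such chain. Then $\Delta_J\ge\rho_J^{1/2}$ on $E'$, and $\Delta_{j-1}\ge\Delta_j$.

For $j\in\mathcal J$, Step 3 joins a chain counted by $\Delta_j(S_j^i\theta)$ to one counted by $\Delta_j(S_j^{i'}\theta)$ whenever $0\le i<i'<L$. With (5), this gives

$$\Delta_{j-1}(\theta)\ge\sum_{i=0}^{L-1}\Delta_j(S_j^i\theta).$$

Iterating, we obtain

$$\operatorname{osc}v\ge\Delta_0(\theta)\ge\rho_J^{1/2}\sum_\phi\mathbf 1_{E'}(\phi(\theta)).$$

The sum has $L^{\#\mathcal J}$ terms, and each $\phi$ is a composition of steps of total cost at most $\rho_0$. In particular, $|U_1\cap\phi^{-1}(E')|\ge|E'|/2$. Integrating the two outer terms over $U_1$ yields

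$$|U_1|\operatorname{osc}v\ \ge\ \tfrac14\,\rho_0^{1/2}|E_0|\left(\frac{L^{3/4}}{2\Lambda^{1/2}}\right)^{J}.$$

The expression in parentheses equals $L^{1/4}(\varepsilon/(8\mu))^{1/2}>1$. Letting $J\to\infty$ gives a contradiction. □

*Proof of Theorem 4.3.*

**(a) ⇒ (b).** Fix $P$ and a closed rational ball $V$, and drop the index $P$. The function

$$v(\theta)=\inf\{f(z):z\in V\cap\Omega_P(\theta)\}$$

is lsc. By (a), the bounded subanalytic set

$$\Sigma=\{(\Psi(x),\Psi(x+d)):\ (x,d)\in X,\ x\in V,\ \|d\|\le1\}$$

has dimension at most $q+1$. Discard the parameters for which $y$ is a critical value of $\Psi$ or lies in the exceptional set of Lemma 2.6. They form a null $F_\sigma$ set, which is therefore meager.

Suppose that (3) fails at a local minimizer $\bar x$ for a remaining $\theta$. For suitable $P$ and $V$ we have $d\in L_P$, $\bar x\in\operatorname{int}V$ and $v(\theta)=f(\bar x)$. Put $\beta(t)=\Psi(\bar x+td)=y+O(t^2)$, and let $\mathbf 1=(1,\dots,1)$. For some $C_0$ and all small $t>0$,

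$$\chi(\bar x+td)\le w+C_0t^2\mathbf 1,\qquad f(\bar x+td)\le f(\bar x)-t/C_0.$$

Consequently,

$$v(\beta(t),\,w+C_0t^2\mathbf 1)\le v(\theta)-t/C_0.\tag{6}$$

We now choose a field of curves, with $C$ a large integer.

- If $\beta$ is constant, put $k=1$ and $\gamma(\theta,s)=(y,\,w+Cs^2\mathbf 1)$.
- Otherwise $\|\beta(t)-y\|$ is comparable to $t^j$ for an integer $j\ge2$. By connectedness, for small $t>0$ the point $\beta(t)$ stays on one arc $\phi(y,\cdot)$ of Lemma 2.6. For each small $s>0$, the intermediate value theorem gives $t$ with $\|\beta(t)-y\|=s^{kj}$. Then $\beta(t)=\phi(y,s^j)$, and $t$ is comparable to $s^k$. Put $\gamma(\theta,s)=(\phi(y,s^j),\,w+Cs^{2k}\mathbf 1)$.

In both cases $\gamma$ has the form required in Proposition 4.4. Since $v$ is nonincreasing in $w$, (6) shows that $\theta$ belongs to a set

$$E=\{\vartheta\in U:\ |v(\vartheta)|\le C,\ \ v(\gamma(\vartheta,s))\le v(\vartheta)-s^k/C\ \text{ for }0<s<\delta\},$$

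with $U$ a rational ball and $\delta$ rational. This set is Borel, because a supremum of lsc functions is lsc. Proposition 4.4, applied to $Cv$, shows that it is meager and null. Only countably many such sets occur, which proves (b).

**(b) ⇒ (c).** Choose $P$ with $\bar x\in\Omega_P(\theta)$. By (3), the support function of $\partial_{\mathcal D}f(\bar x)$ is nonnegative on $\mathcal D\cap L_P$. By separation and polyhedrality,

$$0\in\operatorname{conv}\partial_{\mathcal D}f(\bar x)+L_P^-+\mathcal D^-.$$

Farkas' lemma expresses an element of $L_P^-$ through the active gradients, with nonnegative coefficients for the components of $\chi_P$. These components include one of $-G_i$ and $-H_i$ for each $i$. The resulting multiplier is therefore alternative.

**(c) ⇒ (a).** Suppose that $\Psi=\Psi_P$ has tangential rank at least two.

*From tangent segments to an objective.* For a compact set $\mathcal K\subset X$, put

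$$Y(\mathcal K)=\{\Psi(x+td):(x,d)\in\mathcal K,\ 0<t\le1\},\qquad Z(\mathcal K)=\{\Psi(x):(x,d)\in\mathcal K\}\setminus Y(\mathcal K).$$

Define

$$f(z)=\min\{-t:\ z=x+td,\ (x,d)\in\mathcal K,\ 0\le t\le1\},\tag{7}$$

with $f(z)=1$ if $z$ has no such representation. By compactness, $f$ is lsc.

Let $(x,d)\in\mathcal K$ and $y=\Psi(x)\in Z(\mathcal K)$. Then $f\ge0$ on $\Psi^{-1}(y)$, while $f(x)=0$ and $f(x+td)\le-t$ for $0\le t\le1$. Let $w$ range over the nonempty open set on which $\chi_P<w$ at all base points of $\mathcal K$. Near $x$, the set $\Omega(y,w)$ coincides with $\Psi^{-1}(y)$, so $x$ is a local minimizer.

By lower semicontinuity, $d$ is a continuity direction of $f$ at $x$. The set $\{-d/\|d\|^2\}$ is a directional upper semi-regular convexificator for $\mathcal D=\mathbb R_+d$. Taking the scalar product of (1) with $d$ would give $0\le-1$. Thus (1) fails for every multiplier. It remains to find $\mathcal K$ with $Z(\mathcal K)$ nonmeager.

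*A family of segments.* Choose an analytic trivialization of the vector bundle $X$ over a connected open set on which rank at least two occurs, using $y=\Psi(x)$ as some of the coordinates. The rank is at least two on a dense open subset. The same is true of the condition $D\Psi(x+d)d\ne0$, since otherwise $\Psi(x+d)\equiv\Psi(x)$.

At a point with both properties, some variation of $(x,d)$ with $y$ fixed moves $\Psi(x+d)$ in a direction independent of $D\Psi(x+d)d$. We obtain an analytic family $(x(y,s),d(y,s))\in X$, with $s$ in an interval and $\Psi(x(y,s))=y$, such that

$$\beta(y,s,t)=\Psi(x(y,s)+td(y,s))\quad\text{satisfies}\quad\partial_s\beta\wedge\partial_t\beta\not\equiv0.$$

Factor out the highest power of $t$ dividing this wedge. Restrict $(y,s)$ to a small closed box $Q\times S$ on which the remaining factor is nonzero at $t=0$, and rescale $d$. We may then assume that the wedge is nonzero on $Q\times S\times(0,1]$.

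*Choice of the segments.* We use Baire's theorem in a space of compact sets, as Körner does in [13]. The compact subsets of $Q\times S$ that project onto $Q$ form a complete space $\mathfrak K$ under the Hausdorff metric. For $y'\in\mathbb Q^q$ and $j\in\mathbb N$, let

$$A_{y',j}=\{(y,s)\in Q\times S:\ y'\in\beta(y,s,[1/j,1])\}.$$

This set is compact. Its section over each $y$ is finite, because $\beta(y,\cdot,\cdot)$ is an immersion.

The members of $\mathfrak K$ that miss $A_{y',j}$ form an open set. To see that it is dense, take $K\in\mathfrak K$. For each $y$, choose $(y,s_y)\notin A_{y',j}$ close to $K$, and a small closed neighborhood $Q_y$ of $y$ in $Q$ such that $Q_y\times\{s_y\}$ misses $A_{y',j}$. Finitely many $Q_y$ cover $Q$. Take the union of the corresponding pieces with a finite set that approximates $K$ and misses $A_{y',j}$. This is a member of $\mathfrak K$ close to $K$.

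Hence some $K\in\mathfrak K$ misses all the $A_{y',j}$. Let $\mathcal K$ be its image in $X$. Then $Y(\mathcal K)$ is a countable union of compact sets missing $\mathbb Q^q$, so it is meager. Thus $Z(\mathcal K)=Q\setminus Y(\mathcal K)$ is nonmeager, and (c) fails. □

For quadratic constraints, the failure can also be seen in measure.

**Proposition 4.5.** *Suppose that some $\Psi_P$ has degree at most two and $\operatorname{trk}\Psi_P=q\ge2$. Then, for some lsc $f$, both (3) and the stationarity in (c) fail on a set of parameters of positive measure.*

*Proof.* Let $\Pi$ be the quadratic part of $\Psi=\Psi_P$. On $X$ we have $\Psi(x+td)=\Psi(x)+t^2\Pi(d)$. By the rank assumption, $(x,d)\mapsto(\Psi(x),\Pi(d))$ has a continuous section over a product $U\times U'$ of open balls, with $0\notin U'$.

Nikodym [15] constructed a set of full measure in the unit square such that each of its points lies on a line meeting the set only at that point. Take a compact subset of positive measure and multiply it by $[0,1]^{q-2}$. We obtain a compact set $A$ of positive measure, each point of which is the origin of an open ray missing $A$.

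Divide the points and the directions into finitely many small pieces. After a rigid motion of $A$, we may assume that

$$\{(y,e)\in(A\cap U)\times U':\ y+\tau e\notin A\ \text{ for all }\tau>0\}$$

has a projection onto $U$ of positive outer measure. The displayed set is a $G_\delta$. By Choquet's capacitability theorem ([12], Thm. 30.13), it contains a compact set $K$ whose projection has positive measure. Let $\mathcal K$ be the image of $K$ under the section. Then $Y(\mathcal K)$ misses $A$, so $|Z(\mathcal K)|>0$. The objective (7) has the required property. □

In particular, if $p+l=2$ and $h,G,H$ have degree at most two, condition (a) is also equivalent to the validity of (3) for every lsc $f$ and almost every $\theta$.

**Example 4.6.** The failure persists when $\mathcal D$ must be the cone of *all* continuity directions, as in [9]. Take $\Psi(y,z)=y+z^2$ on $\mathbb C^2$, with the section $x=(y,0)$, $d=(0,\sqrt e)$. By measurable selection and Lusin's theorem, we may replace $K$ by the graph of a continuous map over a totally disconnected compact set of positive measure. The segments in (7) are then the connected components of $\{f\le0\}$. Hence the continuity directions at each minimizer $(y,0)$ form exactly the ray $\mathbb R_+d$. So the nonempty interior in Theorem 3.3 is needed even for polynomial constraints with independent gradients.

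## 5. Conclusion

For lsc data with semialgebraic or sufficiently smooth equality and complementarity functions, strong stationarity on cones with nonempty interior holds for almost every right-hand side. For analytic constraints and arbitrary cones, tangential rank at most one is the exact generic substitute for local star-shapedness, when exceptional sets are required to be meager, or both meager and null.

These results give no guarantee at a prescribed parameter, as Example 3.5 shows. We have not decided whether tangential rank at least two always permits failure on a set of positive measure. We proved this only for quadratic branches of maximal rank.
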